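# An Exact Lower Bound on the Single-Asset Probability of the Best Constant Re-Balanced Portfolio in Black–Scholes Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frahm (2020) found by simulation that the estimated log-optimal portfolio often consists of one asset. It is shown that no choice of expected returns removes this defect. In a Black–Scholes market without redundant assets, the long-only best constant re-balanced portfolio is a single asset with probability at least the no-arbitrage price of the claim that pays the worst of the normalized asset prices. Equality holds if and only if all assets have the same expected log-return. Given a bound on the pairwise tracking errors, the probability is smallest for the equicorrelated parameters that Frahm simulated. Under daily re-balancing, with independent and identically distributed returns that are lognormal or bounded, the lower bound and its attainment hold up to a quantified error. In the bounded case this includes the mean-variance estimator.

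**Keywords:** Best constant re-balanced portfolio, diversification, estimation risk, log-optimal portfolio, worst-of option.

**JEL Subject Classification:** C13, G11

## 1. Motivation

The log-optimal portfolio (LOP) is usually estimated by the best constant re-balanced portfolio (BCRP) or by its quadratic approximation, the mean-variance estimator (MVE). Frahm (2020) derives the asymptotic theory of both and closes with a simulation. With 100 exchangeable assets and one year of data, his approximation of the MVE selects a single asset in 65.2% of all runs, although the LOP is equally weighted. This leaves open whether the finding reflects an unlucky choice of parameters, and how much better the estimators can do in another market.

Earlier work treats particular models. Laureti et al. (2010) study the "condensation" of the Kelly portfolio with known parameters, which is driven by dispersed expected returns. Chen et al. (2013) and Chen (2026) study sparse and singleton solutions of quadratic programs on the simplex whose matrices have independent random entries. I am not aware of an earlier determination of the smallest single-asset probability over all expected returns.

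The main conclusions are as follows. The first three concern Black–Scholes markets with $N$ assets, none of them redundant.

(i) For every covariance matrix, the minimum of the single-asset probability over all expected returns equals the price of the worst-of claim. It is attained exactly when the expected log-returns coincide (Theorem 1).

(ii) If all tracking errors over the sample period are at most $\sqrt2\,a$, the probability is at least $N\int\Phi(x-a)^{N-1}\phi(x)\,dx$. Frahm's parameters attain this bound, so his example is the best case for diversification (Theorem 2).

(iii) The same argument bounds the generating function of the number of assets held (Theorem 3).

(iv) Under daily re-balancing with independent and identically distributed (i.i.d.) lognormal or bounded returns, the bound in (i) holds and is attained up to an error term. Over a fixed calendar period, this error can vanish even if the assets far outnumber the observations (Theorem 4).

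Section 2 introduces the model and Section 3 studies the worst-of price. Sections 4 and 5 treat continuous and daily re-balancing. Section 6 revisits the simulation and shows where the bound fails. Section 7 concludes, and the appendix contains a Gaussian approximation.

## 2. Basic Assumptions and Notation

There are $N\ge2$ assets, one of which may be riskless. Portfolios belong to $\mathcal S=\{w\in\mathbb R^N: w\ge\mathbf 0,\ \mathbf 1'w=1\}$. The symbol $\phi$ denotes the standard normal density in any dimension, $\Phi$ is the univariate distribution function, and $Z$ is a standard normal vector. Further, $M_N$ is the maximum of $N$ independent standard normal variables and $\kappa_N:=\mathbf E(M_N)$. The *tracking errors* $\delta_{ij}\ge0$ of a covariance matrix $C$ are given by
$$\delta_{ij}^2:=C_{ii}+C_{jj}-2C_{ij}.$$

In Section 4 we make the following assumptions:

**A1.** The prices satisfy $S_{i0}=1$ and $dS_{it}/S_{it}=\mu_i\,dt+dB_{it}$ on $[0,T]$, where $\mu\in\mathbb R^N$ is arbitrary and $B$ is a Brownian motion with covariance matrix $\Gamma$ per unit of time.

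**A2.** $x'\Gamma x>0$ for all $x\neq\mathbf 0$ with $\mathbf 1'x=0$.

**A2** says that no asset is redundant. The vector of log-returns is $L:=\log S_T\sim\mathcal N(m,C)$, with $C=T\Gamma$ and $m_i=T(\mu_i-\Gamma_{ii}/2)$. By Itô's formula (see Jamshidian, 1992), continuous re-balancing to $w$ leads to a final value $V_w$ with
$$\log V_w=w'L+\frac14\sum_{i,j}w_iw_j\delta_{ij}^2=T\Big(w'\hat\mu-\frac12w'\Gamma w\Big),\tag{1}$$
where $\hat\mu_i:=(L_i+C_{ii}/2)/T$. The BCRP $\hat w$ maximizes (1) over $\mathcal S$, and so it coincides with the MVE in this model. Let $\nu$ be the number of its positive weights.

**Lemma 1.** *Under **A1** and **A2** there are affinely independent points $v_1,\dots,v_N\in\mathbb R^{N-1}$ of equal length with $\|v_i-v_j\|=\delta_{ij}$, and a random vector $Y\sim\mathcal N(\theta,\mathbf I)$ with $L_i-L_j=(v_i-v_j)'Y$. We have that $\theta=\mathbf 0$ if and only if $m_1=\dots=m_N$. Moreover, $\sum_i\hat w_iv_i$ is the projection of $Y$ onto $K:=\operatorname{conv}\{v_1,\dots,v_N\}$.*

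**Proof:** By **A2**, the vector $(L_i-L_N)_{i<N}$ has covariance matrix $AA'$ with $A$ invertible. Write this vector as $AY$. Let $v_1,\dots,v_{N-1}$ be the rows of $A$ and $v_N=\mathbf 0$, and then translate these points so that their circumcenter is the origin. Since $m_i-m_j=(v_i-v_j)'\theta$, the claim about $\theta$ follows. For $x=\sum_iw_iv_i$ it holds that $\frac14\sum_{i,j} w_iw_j\delta_{ij}^2=\frac12(\|v_1\|^2-\|x\|^2)$. Hence, (1) equals $-\frac12\|Y-x\|^2$ plus a term that does not depend on $w$. Q.E.D.

## 3. The Worst-of Price

**Definition 1.** *The worst-of price of a covariance matrix $C$ is*
$$W(C):=\mathbf E\Big(\min_i\,\exp\big(G_i-C_{ii}/2\big)\Big),\qquad G\sim\mathcal N(\mathbf 0,C).$$

This is the Black–Scholes price at time 0 of the payoff $\min_iS_{iT}$ (Stulz, 1982, Johnson, 1987). Part (i) of the next lemma is a Slepian-type comparison, proved by the usual interpolation as in Chatterjee (2005). See Vitale (1996) and Mourtada (2023) for the corresponding functional with a maximum.

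**Lemma 2.**

*(i) If no tracking error of $C$ exceeds the corresponding one of $\tilde C$, then $W(C)\ge W(\tilde C)$.*

*(ii) For any points with $\|v_i-v_j\|=\delta_{ij}$, we have that $W(C)=\int\min_i\phi(u+v_i)\,du$.*

*(iii) $|W(\lambda^2C)-W(C)|\le2|\log\lambda|$ for all $\lambda>0$.*

**Proof:** (i) For $p>0$ define $\psi(x):=(\sum_ie^{-px_i})^{-1/p}$ and $\pi_i:=e^{-px_i}/\sum_je^{-px_j}$. Then
$$\partial_i\psi=\psi\pi_i,\qquad\partial_{ij}\psi=\psi\big[(1+p)\pi_i\pi_j-p\pi_i1_{\{i=j\}}\big].$$
Let $\Delta:=\tilde C-C$, $C_s:=C+s\Delta$, and $G_s\sim\mathcal N(-\frac12\operatorname{diag}C_s,C_s)$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbf E\,\psi(G_s)=\frac12\mathbf E\Big(\sum_{i,j}\Delta_{ij}\partial_{ij}\psi-\sum_i\Delta_{ii}\partial_i\psi\Big)=-\frac{1+p}4\,\mathbf E\Big(\psi\sum_{i,j}\pi_i\pi_j\big(\tilde\delta_{ij}^2-\delta_{ij}^2\big)\Big)\le0.$$
Since $\psi\le e^{x_1}$ and $\psi\to\min_ie^{x_i}$ as $p\to\infty$, the claim follows by dominated convergence.

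(ii) We have that $\phi(u+v_i)=\phi(u)\exp(-v_i'u-\|v_i\|^2/2)$. Hence, the integral is the worst-of price of the Gram matrix of the points. This matrix has the same tracking errors as $C$, so (i) applies in both directions.

(iii) Choose the points with $v_1=\mathbf 0$ and let $\bar\delta:=\max\delta_{ij}$. Then $W(\lambda^2C)=\mathbf E(e^{-U})$ with
$$U:=\max_i\big(\lambda v_i'Z+\lambda^2\|v_i\|^2/2\big)\ge0.$$
For almost all $\lambda$ it holds that $0\le\lambda\,\partial_\lambda U\le U+\lambda^2\bar\delta^2/2$. Keeping only the two farthest points in (ii) shows that $W(\lambda^2C)\le2\Phi(-\lambda\bar\delta/2)\le e^{-\lambda^2\bar\delta^2/8}$. Thus,
$$\big|\lambda\,\partial_\lambda W(\lambda^2C)\big|\le\mathbf E\big(Ue^{-U}\big)+\frac{\lambda^2\bar\delta^2}2e^{-\lambda^2\bar\delta^2/8}\le\frac1e+\frac4e<2.$$
Q.E.D.

## 4. Continuous Re-Balancing

### 4.1. The Single-Asset Probability

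**Theorem 1.** *Under **A1** and **A2**,*
$$\mathbb P(\nu=1)\ge W(T\Gamma)$$
*for every $\mu\in\mathbb R^N$. Equality holds if and only if $\mu_i-\Gamma_{ii}/2$ is the same for all assets.*

**Proof:** Let $\mathcal C_i:=\{u: u'v_i\ge u'v_j\text{ for all }j\}$ be the normal cone of $K$ at $v_i$. By Lemma 1, the BCRP is Asset $i$ if and only if $Y\in v_i+\mathcal C_i$. These $N$ sets are disjoint, whereas the untranslated cones tile $\mathbb R^{N-1}$ up to null sets. Hence,
$$\mathbb P(\nu=1)=\sum_i\int_{\mathcal C_i}\phi(u+v_i-\theta)\,du\ \ge\ \int\min_j\phi(u+v_j-\theta)\,du=W(C).$$
The last step uses the translation invariance of the Lebesgue measure, which removes $\theta$, and Lemma 2 (ii).

Suppose that $\theta=\mathbf 0$. Since the $v_j$ have equal length, $u\in\mathcal C_i$ implies $\|u+v_i\|\ge\|u+v_j\|$ for all $j$. So the inequality is an equality.

Conversely, suppose that equality holds. Then $\phi(u+v_i-\theta)=\min_j\phi(u+v_j-\theta)$ for almost all $u\in\mathcal C_i$. Each cone is the closure of its interior, so this extends to $u=\mathbf 0$. Thus, $\theta$ is equidistant from all $v_i$, which means that $\theta=\mathbf 0$. Lemma 1 completes the proof. Q.E.D.

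The left-hand side of the theorem is a real-world probability, whereas the right-hand side is a price that does not involve $\mu$.

A rescaled version will be needed later on. For $\lambda>0$ define
$$\mathcal E(\lambda):=\big\{x\in\mathbb R^N:\text{ there is an }i\text{ with }x_i-x_j\ge\lambda\delta_{ij}^2/2\text{ for all }j\big\}.$$
Since $(v_i-v_j)'v_i=\delta_{ij}^2/2$, we have that $\nu=1$ if and only if $L\in\mathcal E(1)$. Applying Theorem 1 to the market with parameters $(\lambda m,\lambda^2C)$ gives
$$\mathbb P\big(G\in\mathcal E(\lambda)\big)\ge W(\lambda^2C),\qquad G\sim\mathcal N(m,C),\tag{2}$$
with equality if $m_1=\dots=m_N$.

### 4.2. The Best Case for Diversification

**Theorem 2.** *Under **A1** and **A2**, suppose that $\delta_{ij}\le\sqrt2\,a$ for all $i,j$. Then*
$$\mathbb P(\nu=1)\ge p_N(a):=N\int\Phi(x-a)^{N-1}\phi(x)\,dx.$$
*Equality holds if $\delta_{ij}=\sqrt2\,a$ for all $i\neq j$ and $m_1=\dots=m_N$. Moreover,*
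$$e^{-a\kappa_N-a^2/2}\le p_N(a)\le e^{-a\kappa_N},\tag{3}$$
*and $p_N(a)\sim\exp\big(-a\sqrt{2\log N}-a^2/2\big)$ for fixed $a$ as $N\to\infty$.*

**Proof:** Theorem 1 and Lemma 2 (i) give the bound $W(a^2\mathbf I)$ and the equality case. Further,
$$W(a^2\mathbf I)=e^{-a^2/2}\,\mathbf E\big(e^{-aM_N}\big)=N\int\phi(y+a)\Phi(y)^{N-1}dy=p_N(a).$$
Jensen's inequality and Gaussian concentration yield $1\le\mathbf E(e^{-s(M_N-\kappa_N)})\le e^{s^2/2}$ for all $s$. This proves (3) and shows that $e^{-a(M_N-\kappa_N)}$ is uniformly integrable. The last claim follows from the classical facts that $M_N-\kappa_N\to0$ in probability and $\kappa_N-\sqrt{2\log N}\to0$. Q.E.D.

A bound on the individual volatilities suffices, too.

**Corollary 1.** *Under **A1** and **A2**, if $\Gamma_{ii}\le\sigma^2$ for all $i$, then*
$$\mathbb P(\nu=1)\ge\exp\big(-\sigma\sqrt{2T\log N}-\sigma^2T/2\big).$$
*For $\Gamma=\sigma^2\mathbf I$ and equal expected returns, the ratio of the two sides tends to 1 as $N\to\infty$.*

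**Proof:** Apply Jensen's inequality to Definition 1 and use $\mathbf E\max_i(-G_i)\le\sigma\sqrt{2T\log N}$. The second claim is Theorem 2 with $a=\sigma\sqrt T$. Q.E.D.

### 4.3. The Number of Assets

Let $\omega:=\mathbf E(\max_iG_i)$ with $G\sim\mathcal N(\mathbf 0,C)$. In the setting of Theorem 2, the Sudakov–Fernique inequality gives $\omega\le a\kappa_N$. We use the following inequality of McMullen (1991), in the Gaussian form given by Vitale (1996): for every compact convex set $K$,
$$\int\max_{x\in K}\phi(y-x)\,dy\le\exp\Big(\mathbf E\max_{x\in K}x'Z\Big).\tag{4}$$

**Theorem 3.** *Under **A1** and **A2**, for every $\mu\in\mathbb R^N$,*
$$\mathbf E\big((1-t)^{\nu-1}\big)\ge W(t^2C)\quad(0<t<1),\qquad\mathbf E\big((1+t)^{\nu-1}\big)\le e^{t\omega}\quad(t>0).$$

**Proof:** Let $F$ run through the relative interiors of the faces of $K$, and let $\mathcal C_F$ be the normal cone at $F$, which is orthogonal to $F$. On the event $Y\in F+\mathcal C_F$ we have that $\nu-1=\dim F$.

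Fix $s>-1$. The map $x+u\mapsto y=(1+s)x+u$, with $x\in F$ and $u\in\mathcal C_F$, has Jacobian $(1+s)^{\dim F}$. Its images tile $\mathbb R^{N-1}$ as $F$ varies, since they are the corresponding regions for $(1+s)K$. Hence,
$$\mathbf E\big((1+s)^{\nu-1}\big)=\int\phi\big(y-s\,x(y)-\theta\big)\,dy$$
for some measurable function $x(\cdot)$ with values in $K$.

For $s=-t$, bound the integrand by its minimum over $x\in K$. This minimum is attained at a vertex, and so Lemma 2 (ii) applies. For $s=t$, bound it by its maximum and apply (4) to $tK$. Q.E.D.

Letting $t\to0$ gives $\mathbf E(\nu)\le1+\omega$. This special case also follows from Stein's formula for degrees of freedom (Meyer and Woodroofe, 2000).

Both bounds are attained asymptotically in the equality case of Theorem 2, with $N\to\infty$ and $a\sqrt{2\log N}\to\lambda\in(0,\infty)$. In that market, $\hat w_i=(Z_i-z)^+/a$ for a normalizing threshold $z$. Thus, for the decreasing order statistics,
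$$\nu\le k\quad\Longleftrightarrow\quad\sum_{i\le k}i\,\big(Z_{(i)}-Z_{(i+1)}\big)\ge a.$$
After multiplication by $\sqrt{2\log N}$, the $k$ summands converge to independent standard exponential variables (Weissman, 1978). Hence, $\nu-1$ is asymptotically Poisson with mean $\lambda$. Its generating function has the values $e^{\mp t\lambda}$, which are the limits of the two bounds.

## 5. Daily Re-Balancing

Now, let $X_1,\dots,X_n$ be i.i.d. positive vectors of price relatives and $R_t:=X_t-\mathbf 1$. As in Frahm (2020), the BCRP maximizes $\sum_t\log w'X_t$ over $\mathcal S$, and the MVE maximizes $\sum_t\big(w'R_t-\frac12(w'R_t)^2\big)$. We allow $N>n$. If the maximizer is not unique, $\nu$ refers to any measurable choice.

Put $\xi_{it}:=\log X_{it}$ for the BCRP and $\xi_{it}:=R_{it}-R_{it}^2/2$ for the MVE. Assume that $\Gamma:=\mathbf{Var}(\xi_t)$ satisfies **A2**, and let $C:=n\Gamma$ and $L:=\sum_t\xi_t$. The daily tracking errors are $\sigma_{ij}:=\delta_{ij}/\sqrt n$. Their minimum and maximum over $i\ne j$ are $\underline\sigma$ and $\bar\sigma$. Two cases are considered:

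**B1.** The estimator is the BCRP and $\xi_t$ is normally distributed. Put
$$\varepsilon:=\big(\bar\sigma+n^{-1/2}\big)\sqrt{\log(Nn)}.$$

**B2.** The estimator is the BCRP or the MVE, and $|R_{it}|\le b\le1/10$. Put
$$\varepsilon:=b+\frac b{\underline\sigma}\sqrt{\frac{\log(Nn)}n}+\left(\frac{b^3\log^{7/2}N}{n^2\underline\sigma^6}\right)^{1/4}.$$

The letter $c$ denotes universal constants, which may change from line to line.

**Theorem 4.** *Under **B1** or **B2**,*
$$\mathbb P(\nu=1)\ge W(n\Gamma)-c\,\varepsilon.$$
*If $\mathbf E(\xi_{1t})=\dots=\mathbf E(\xi_{Nt})$, then also $\mathbb P(\nu=1)\le W(n\Gamma)+c\,\varepsilon$.*

**Proof:** By concavity, Asset $i$ is a maximizer if and only if the derivative towards each Asset $j\ne i$ is nonpositive. It is the only maximizer if all these derivatives are negative.

Fix $i\neq j$ and let $D_t:=\xi_{it}-\xi_{jt}$ have sample mean $\bar D$ and sample variance $\hat\sigma_{ij}^2$, with divisor $n$. We first bring the derivative condition into the form
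$$L_i-L_j\ge k_{ij}\,n\hat\sigma_{ij}^2/2\tag{5}$$
with a random factor $k_{ij}$ close to 1.

For the BCRP, the condition is $\frac1n\sum_te^{-D_t}\le1$. This means that $\bar D\ge\Lambda(1)$, where $\Lambda(s):=\log\frac1n\sum_te^{-s(D_t-\bar D)}$. We have that $\Lambda(0)=\Lambda'(0)=0$. For $s\in[0,1]$, $\Lambda''(s)$ is the variance of the $D_t$ under weights between $e^{-\varrho}/n$ and $e^{\varrho}/n$, where $\varrho:=\max_tD_t-\min_tD_t$. Hence, (5) holds with $|\log k_{ij}|\le\varrho$. Under **B2**, $\varrho\le5b$. Under **B1**, a union bound gives $\varrho\le c\bar\sigma\sqrt{\log(Nn)}$ for all pairs with probability at least $1-1/n$.

For the MVE, the condition is $\sum_t(R_{it}-R_{jt})(1-R_{it})\ge0$, i.e.,
$$\bar D\ge\frac1{2n}\sum_t(R_{it}-R_{jt})^2.$$
Since $D_t=(R_{it}-R_{jt})\big(1-\frac12(R_{it}+R_{jt})\big)$, the right-hand side equals $\frac k2(\hat\sigma_{ij}^2+\bar D^2)$ for some $k\in[(1+b)^{-2},(1-b)^{-2}]$. Moreover, $|\bar D|\le2b$. Thus, (5) holds with $k_{ij}=k/(1-k\bar D/2)$, and $|\log k_{ij}|\le4b$.

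Next, put $\eta:=c_1\varepsilon$ with a sufficiently large universal constant $c_1$. We may assume that $\eta\le1$, since otherwise there is nothing to prove. The probability that $|\log(\hat\sigma_{ij}^2/\sigma_{ij}^2)|\ge\eta/2$ is at most $2e^{-n\eta^2/c}$ under **B1**, by the chi-square tail bound. Under **B2** it is at most $4e^{-n\eta^2\underline\sigma^2/(cb^2)}$, by the inequalities of Bernstein and Hoeffding. Therefore, with probability at least $1-2/n$,
$$e^{-\eta}\delta_{ij}^2<k_{ij}\,n\hat\sigma_{ij}^2<e^{\eta}\delta_{ij}^2\qquad\text{for all }i\ne j.$$
Together with (5), this yields
$$\mathbb P\big(L\in\mathcal E(e^\eta)\big)-\frac2n\ \le\ \mathbb P(\nu=1)\ \le\ \mathbb P\big(L\in\mathcal E(e^{-\eta})\big)+\frac2n.$$

Let $G\sim\mathcal N(\mathbf E(L),C)$. We claim that
$$\mathbb P\big(G\in\mathcal E(e^{2\eta})\big)-c\eta\ \le\ \mathbb P(\nu=1)\ \le\ \mathbb P\big(G\in\mathcal E(e^{-2\eta})\big)+c\eta.$$
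Note that $1/n\le c\eta$. Under **B1** the claim is immediate, because $L$ and $G$ have the same distribution. Under **B2** it follows from Lemma 3 in the appendix, with $\lambda'-\lambda\ge\eta/8$. The resulting error is at most $cb^3\log^{7/2}N/(\eta^3n^2\underline\sigma^6)\le c\eta$.

Finally, apply (2), including its equality case, and Lemma 2 (iii). Q.E.D.

The natural regime is a fixed calendar period, in which daily volatilities are of order $n^{-1/2}$. Under **B1** with $\bar\sigma=O(n^{-1/2})$, the error vanishes whenever $\log N=o(n)$, however close $\Gamma$ is to being singular. Under **B2**, with $b$ and $\underline\sigma$ of exact order $n^{-1/2}$, it vanishes whenever $\log N=o(n^{1/7})$. These rates are not claimed to be optimal, and $c$ is not evaluated.

## 6. Some Practical Remarks

### 6.1. The Simulation Revisited

Frahm (2020, Section 6.2) removes the riskless asset and uses equal expected returns, an annual volatility of 20%, and a common correlation of 0.3. All annual tracking errors equal $\sqrt{0.056}\approx23.7\%$. This is the equality case of Theorem 2 with $a^2=0.028\,n/250$.

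His Table 1 is generated by a Gaussian approximation with matrices $\Sigma$ and $B$. On vectors whose components sum to zero, their quadratic forms equal those of $\Gamma$ and $\beta\Gamma$, where $0.999<\beta<1$. Hence, its entries are Monte Carlo estimates of $p_N(a/\sqrt\beta)$, which is practically $p_N(a)$.

The table below compares his values, in parentheses, with the lower bound in (3). It uses the tabulated values $\kappa_5=1.163$, $\kappa_{100}=2.508$, and $\kappa_{1000}=3.241$.

| $N$ | $n=250$ | $n=2500$ | $n=5000$ | $n=10000$ |
|---|---|---|---|---|
| 5 | 0.811 (0.817) | 0.469 (0.527) | 0.316 (0.337) | 0.166 (0.216) |
| 100 | 0.648 (0.652) | 0.230 (0.224) | 0.115 (0.121) | 0.040 (0.046) |
| 1000 | 0.573 (—) | 0.156 (0.154) | 0.066 (0.070) | 0.018 (0.018) |

Table 1: Lower bounds on the single-asset probability. The simulated values have standard errors of up to 0.016.

The lower bounds hold in *every* market satisfying **A1** and **A2** whose annual tracking errors are at most $\sqrt{0.056}$. By Theorem 3, even 40 years of data on 100 such assets produce a BCRP with fewer than 3.7 assets on average.

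### 6.2. Scope of the Bound

Linear shrinkage only rescales the bound. If $\hat\mu$ in (1) is replaced with $s\hat\mu+(1-s)\mu_0$, for fixed $s\in(0,1]$ and any fixed target $\mu_0$, then (2) gives the lower bound $W(C/s^2)$.

Expected returns and covariances may also vary randomly over time, provided they are independent of the driving Brownian motion. Conditioning on them gives $\mathbb P(\nu=1)\ge\mathbf E(W(C))$, as long as $C=\int_0^T\Gamma_t\,dt$ satisfies **A2**.

By contrast, the bound can fail if volatility reacts to prices. Let $B$ be a standard Brownian motion and $\tau$ its first zero after time $s>0$. Put $\log S_{1t}=B_{t\wedge\tau}$ and $S_{2t}=1$. Both assets have expected log-return zero and volatility at most 1. On the event $\tau\le T$ we have that $\log V_w=w_1w_2\tau/2$, so the BCRP is $(\frac12,\frac12)$. This event has probability tending to 1 as $s\to0$, whereas Theorem 2 would require $\mathbb P(\nu=1)\ge2\Phi(-\sqrt T/2)$.

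## 7. Conclusion

In Black–Scholes markets without redundant assets, the smallest probability that the BCRP holds a single asset is the price of the worst-of claim. For a given bound on the tracking errors, the market simulated by Frahm (2020) minimizes this probability, so no other such market improves on his figures. The conclusion carries over, with an error term, to daily re-balancing under i.i.d. lognormal or bounded returns. It remains open whether the same market also maximizes $\mathbb P(\nu>k)$ for every $k\ge2$.

## A. The Gaussian Approximation

The following argument is Lindeberg's method with a smoothed maximum, as in Chatterjee (2006) and Chernozhukov et al. (2013). Here it is applied to a maximum of minima.

**Lemma 3.** *Under **B2**, let $G\sim\mathcal N(\mathbf E(L),C)$ and $0<\lambda<\lambda'$. Then*
$$\mathbb P\big(G\in\mathcal E(\lambda')\big)\le\mathbb P\big(L\in\mathcal E(\lambda)\big)+\frac{c\,b^3\log^{7/2}N}{(\lambda'-\lambda)^3n^2\underline\sigma^6},$$
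*and the same holds with $G$ and $L$ interchanged.*

**Proof:** Define
$$H(x):=\max_i\min_{j\ne i}\big(x_i-x_j-\lambda\delta_{ij}^2/2\big),\qquad h:=(\lambda'-\lambda)\,n\underline\sigma^2/2.$$
Then $H\ge h$ on $\mathcal E(\lambda')$ and $H<0$ outside $\mathcal E(\lambda)$. Put $\gamma:=3\log N/h$. Obtain $\tilde H$ from $H$ by replacing each maximum or minimum of terms $f_l$ with $f=\pm\gamma^{-1}\log\sum_le^{\pm\gamma f_l}$. It follows that $|\tilde H-H|\le h/3$.

Along any line, with $\langle\cdot\rangle$ denoting the average under weights proportional to $e^{\pm\gamma f_l}$,
$$f'=\langle f_l'\rangle,\qquad f''=\langle f_l''\rangle\pm\gamma\big\langle(f_l'-f')^2\big\rangle,$$
$$f'''=\langle f_l'''\rangle\pm3\gamma\big\langle(f_l'-f')f_l''\big\rangle+\gamma^2\big\langle(f_l'-f')^3\big\rangle.$$
Using these formulas twice shows that the $r$th derivative of $\tilde H$ in direction $y$ is bounded by $c\gamma^{r-1}\|y\|_\infty^r$ for $r=1,2,3$.

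Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Then $\psi:=\chi(\tilde H/h)$ satisfies $1_{\mathcal E(\lambda')}\le\psi\le1_{\mathcal E(\lambda)}$. Its third derivative in direction $y$ is bounded by $c\|y\|_\infty^3\log^2N/h^3$.

Now replace the centered summands of $L$, one at a time, with independent vectors $g_t\sim\mathcal N(\mathbf 0,\Gamma)$. The Taylor terms of order one and two cancel in expectation. Since $\|\xi_t-\mathbf E(\xi_t)\|_\infty\le cb$ and $\mathbf E\|g_t\|_\infty^3\le cb^3\log^{3/2}N$, we obtain
$$\big|\mathbf E\,\psi(L)-\mathbf E\,\psi(G)\big|\le c\,nb^3\log^{7/2}N/h^3,$$
which proves both claims. Q.E.D.
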